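# FLS Revisited: A Shorter Proof for K-means with β-Average Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

FLS is a local search algorithm for the k-means problem that tests $O(k^2)$ sampled swap pairs at a time. Huang et al. gave it an expected approximation ratio of $100+\epsilon$ and a running time of $O(ndk^3\log\frac1\epsilon)$, assuming that every optimal cluster has $\Omega(\frac nk)$ points. In this paper, we give a shorter proof under the same assumption. We bound the expected gain of one uniformly sampled point, and the guarantee follows from a linear recurrence. The proof constructs no matched swap pairs and needs neither good clusters nor cluster cores. When FLS returns the best solution it has saved or currently holds, and the unspecified constants in its trial count and time limit are large enough, we obtain ratio $29+\epsilon$ in time $O(ndk^2\log\frac k\epsilon)$.

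## 1 Introduction

The k-means problem asks for $k$ centers that minimize the total squared distance from $n$ given points to their nearest centers. Single-swap local search gives a constant approximation [Kanungo *et al.*, 2004], but it has $O(nk)$ swap pairs to examine in each round. Lattanzi and Sohler [2019] avoided this enumeration by choosing the incoming center with $D^2$-sampling, and called the resulting method LocalSearch++ (LS++).

Huang et al. [2022] proposed FLS, which combines nearest neighbor search, uniform sampling and random mutation. Their main result concerns β-average instances, where every optimal cluster has at least $\frac{\beta n}{k}$ points for a constant $\beta$. It states that FLS is a $(100+\epsilon)$-approximation in expectation and runs in time $O(ndk^3\log\frac1\epsilon)$.

Their proof matches optimal centers with current centers, bounds reassignment costs, and deduces that some optimal cluster is *good*. It then shows that half of this cluster lies in a *core* near its centroid, and that a sample of $O(k)$ points is likely to hit the core. For convergence it refers to [Rozhoň, 2020] and implicitly uses a constant-factor initial solution. The sharper analysis of LS++ in [Beretta *et al.*, 2023] also proceeds through constructed swaps, good centers, cores and a success probability.

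We keep only the reassignment bound from this outline. Instead of finding one cluster that offers a large gain, we add up the average gains of all clusters. On a β-average instance, this sum bounds the expected gain of a single uniform point. The contributions are as follows.

- We show that on a β-average instance, one uniform point reduces the current cost $\Delta$ by at least $\frac{\beta}{100k}(\Delta-29\,OPT)$ in expectation (Lemma 2). The matching is replaced by one inequality per center, and no core or hitting probability is needed.
- We measure progress in sampled points. The process then reaches its expected-cost target before a mutation can occur, so no failure probability has to be estimated. The only result used without proof is the standard guarantee of k-means++.
- For β-average instances, we obtain ratio $29+\epsilon$ in time $O(ndk^2\log\frac k\epsilon)$ with the sample size of Huang et al. (Corollary 1). This implies their bounds. Section 3 states the parameters and the rule for returning the best solution.

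### 1.1 Other Related Works

Swap-based analysis of clustering goes back to [Arya *et al.*, 2004]. Rerouting a point to the current center nearest to its optimal center is due to [Kanungo *et al.*, 2004] and [Gupta and Tangwongsan, 2008], and Lemma 1 is a version of their argument. The three cases in Lemma 2 are a dual form of the count behind their test swaps. Fan et al. [2023] showed that it suffices to try deleting the center nearest to the sampled point and one random center, which is similar in spirit.

Beretta et al. [2023] proved a ratio below $26.64$ for LS++, with constant probability and no assumption on cluster sizes. We do not improve that constant. Choo et al. [2020] showed that $O(k)$ rounds of LS++ give a constant ratio with high probability in $k$, a result that we do not need.

Bhattacharya et al. [2024] analyzed local search with one uniform candidate per iteration; see also [Fan, 2026]. They assume nothing about cluster sizes, and their iteration count is nearly linear in the number of candidates. The averaging identity (2) below appears in [Arthur and Vassilvitskii, 2007], and our recurrence is a standard multiplicative drift argument [Doerr *et al.*, 2012].

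## 2 Preliminaries

Let $P\subset\mathbb R^d$ consist of $n\ge k$ points. For $Q\subseteq P$ and a center set $C$, define
$$\Delta(Q,C)=\sum_{p\in Q}\min_{c\in C}\|p-c\|^2 .$$
We write $\Delta(Q,x)$ for $\Delta(Q,\{x\})$, and $C-c+q$ for $(C\setminus\{c\})\cup\{q\}$.

Fix an optimal clustering $P_1^*,\dots,P_k^*$ with centroids $c_1^*,\dots,c_k^*$. Let $OPT_h=\Delta(P_h^*,c_h^*)$ and $OPT=\sum_h OPT_h$. The following assumption comes from [Meyerson *et al.*, 2004] and is the one used by Huang et al.

**Assumption 1.** The instance is *β-average*: for some $\beta\in(0,1]$, we have $|P_h^*|\ge\frac{\beta n}{k}$ for all $h$.

Expanding squares around the centroid gives, for every $x\in\mathbb R^d$,
$$\Delta(P_h^*,x)=OPT_h+|P_h^*|\,\|x-c_h^*\|^2. \tag{1}$$
Averaging (1) over the points of the cluster gives
$$\frac1{|P_h^*|}\sum_{q\in P_h^*}\Delta(P_h^*,q)=2\,OPT_h. \tag{2}$$

We use one published result.

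**Fact 1** [Arthur and Vassilvitskii, 2007]. *The $k$ centers chosen by k-means++ have expected cost at most $8(\ln k+2)\,OPT$.*

## 3 The FLS Algorithm

Call a swap pair $(c,q)\in C\times P$ *improving* if
$$\Delta(P,C-c+q)<\Big(1-\frac1{100k}\Big)\Delta(P,C).$$
Algorithm 1 restates FLS in this language.

> **Algorithm 1** FLS [Huang *et al.*, 2022]
>
> **Input:** An instance $(P,k)$, sample size $m$, trial count $L$, parameters $R$ and $T$.
>
> 1. *Seeding.* Choose $C$ by k-means++ and apply $O(k)$ rounds of LS++, none of which increases the cost. Set $C_1=C$.
> 2. While fewer than $R$ rounds have been run or the time used is at most $T$, run the following round.
>    - *Search-Swap.* Pair each center with its 10 nearest points. If some pair is improving, perform the best one and end the round.
>    - *Sampling-Swap.* Run up to $L$ trials. A trial draws $m$ independent uniform points of $P$ and pairs each with every center. At the first trial containing an improving pair, perform its best pair and end the round.
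>    - *Mutation.* Let $C_1$ be the cheaper of $C$ and $C_1$. Then replace each center, with probability $\frac1k$, by an arbitrary point of $P\setminus C$.
> 3. Return the cheaper of $C$ and $C_1$.

For constants $\lambda>0$ and $\eta\in(0,1)$, Huang et al. take
$$m=\Big\lceil\frac k\lambda\ln\frac1\eta\Big\rceil,\qquad L=\Big\lceil\frac{a\,k}{1-\eta}\ln\frac1\epsilon\Big\rceil, \tag{3}$$
and leave the constant $a$ and the time limit $T$ unspecified. We give sufficient values in Corollary 1.

Their listing omits the comparison in line 3, although their analysis bounds the cost of the current set $C$. We include it, since otherwise all swaps made in step 2 are discarded when no mutation has occurred. Without it, our approximation ratio still holds if the run is continued to its first mutation.

### 3.1 Data Structure

At the start of a round, we compute in time $O(ndk)$ the squared distances $u_p\le v_p$ from each point $p$ to its two nearest centers, with $v_p=\infty$ if $k=1$. Let $s_p\in C$ be a nearest center of $p$, with ties broken in a fixed way. For a candidate $q$, put $w_p=\|p-q\|^2$. Then
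$$\Delta(P,C-c+q)=\sum_{p\in P}\min\{u_p,w_p\}+\sum_{p:\,s_p=c}\big(\min\{v_p,w_p\}-\min\{u_p,w_p\}\big).$$
One pass over $P$ therefore evaluates all $k$ swaps involving $q$ in time $O(nd)$. This is the fast interchange technique of [Whitaker, 1983]. Hence Search-Swap takes time $O(ndk)$, a trial takes time $O(ndm)$, and the seeding takes time $O(ndk^2)$.

### 3.2 Analysis

Fix a set $C$ of $k$ centers and write $\Delta=\Delta(P,C)$. Let $t_h\in C$ be a center nearest to $c_h^*$, and let $Z(c)=\{h:t_h=c\}$. The cost of rerouting the points served by $c$ is
$$r_c=\sum_{h=1}^k\ \sum_{p\in P_h^*:\,s_p=c}\big(\|p-t_h\|^2-\|p-s_p\|^2\big).$$
Every summand is nonnegative, because $s_p$ is a nearest center of $p$. We first bound these costs and relate them to swaps.

**Lemma 1.** *We have $\sum_{c\in C}r_c\le 6\,OPT+\frac14\Delta$. Moreover, if $Z(c)\subseteq\{h\}$, then every $q\in P$ satisfies*
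$$\Delta-\Delta(P,C-c+q)\ \ge\ \Delta(P_h^*,C)-\Delta(P_h^*,q)-r_c. \tag{4}$$

*Proof.* For $p\in P_h^*$, the choice of $t_h$ and the inequality $\|x+y\|^2\le5\|x\|^2+\frac54\|y\|^2$ give
$$\|c_h^*-t_h\|^2\le\|c_h^*-s_p\|^2\le5\|c_h^*-p\|^2+\tfrac54\|p-s_p\|^2 .$$
Summing over $p\in P_h^*$ and using (1), we get $\Delta(P_h^*,t_h)\le6\,OPT_h+\frac54\Delta(P_h^*,C)$. The first claim follows, since $\sum_c r_c=\sum_h\Delta(P_h^*,t_h)-\Delta$.

For (4), assign all of $P_h^*$ to $q$. For $j\ne h$, assign each $p\in P_j^*$ with $s_p=c$ to $t_j$, which differs from $c$ because $Z(c)\subseteq\{h\}$. All other points keep their centers. The cost of $P_h^*$ becomes $\Delta(P_h^*,q)$, and the cost of the remaining points grows by at most $r_c$. □

Next, define the *gain* $g(q)$ of a point $q$ as the largest cost reduction among the improving pairs $(c,q)$, and set $g(q)=0$ if there is none. By the definition of an improving pair, every $c\in C$ satisfies
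$$g(q)\ \ge\ \Delta-\Delta(P,C-c+q)-\frac{\Delta}{100k}. \tag{5}$$

**Lemma 2.** *Let $\rho=\frac{\beta}{100k}$. Under Assumption 1, a uniform point $q\in P$ satisfies*
$$\mathbb E[g(q)]\ge\rho\,(\Delta-29\,OPT).$$

*Proof.* Let $g_h\ge0$ be the average of $g$ over $P_h^*$, and put
$$x_h=\Delta(P_h^*,C)-2\,OPT_h-\frac{\Delta}{100k}-g_h .$$
Combine (4) with (5) and average over $q\in P_h^*$. By (2), this gives
$$x_h\le r_c\qquad\text{whenever } Z(c)\subseteq\{h\}. \tag{6}$$

Let $\ell=\max\{0,x_1,\dots,x_k\}$. We claim that every $c\in C$ satisfies
$$\sum_{h\in Z(c)}x_h\ \le\ 2r_c+2\big(|Z(c)|-1\big)\ell. \tag{7}$$

- If $|Z(c)|=0$, then (6) applies to every $h$, so $\ell\le r_c$.
- If $|Z(c)|=1$, then the left side is at most $r_c$ by (6).
- If $|Z(c)|\ge2$, then the left side is at most $|Z(c)|\,\ell\le2(|Z(c)|-1)\ell$.

The $k$ sets $Z(c)$ partition $\{1,\dots,k\}$, so the terms in $\ell$ cancel when (7) is summed over $c$. With Lemma 1, we obtain
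$$0.99\,\Delta-2\,OPT-\sum_h g_h=\sum_h x_h\le2\sum_c r_c\le12\,OPT+0.5\,\Delta .$$
Thus $\sum_h g_h\ge0.49\,\Delta-14\,OPT\ge0.49\,(\Delta-29\,OPT)$. Since also $\sum_h g_h\ge0$, we have $\sum_h g_h\ge0.01\,(\Delta-29\,OPT)$. Finally, Assumption 1 gives
$$\mathbb E[g(q)]=\sum_h\frac{|P_h^*|}{n}\,g_h\ \ge\ \frac\beta k\sum_h g_h\ \ge\ \rho\,(\Delta-29\,OPT). \qquad\square$$

It remains to apply Lemma 2 to the sampled points one at a time.

**Theorem 1.** *Let $(P,k)$ be β-average, let $0<\epsilon\le\frac12$, and put*
$$N=\Big\lceil\frac{100k}{\beta}\ln\frac{8(\ln k+2)}{\epsilon}\Big\rceil .$$
*Suppose that $mL\ge N$. There is a time bound $T_0=O(nd(k+m)N)$ such that, if $T\ge T_0$ or $R\ge N$, Algorithm 1 returns a solution of expected cost at most $(29+\epsilon)\,OPT$.*

*Proof.* We divide the run before its first mutation into *steps*. A successful Search-Swap is one step. In a trial, we reveal the sampled points in order, each as one step, until a point $q$ with $g(q)>0$ appears. The rest of that trial, including its swap, belongs to the step of $q$.

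A mutation requires $L$ failed trials, which make up $mL\ge N$ steps. So no mutation occurs before step $N$ is complete. Every round contains a step, and by Section 3.1 a step takes time $O(nd(k+m))$, including any preceding setup and failed Search-Swap. Hence the first $N$ steps finish within $N$ rounds and, together with the seeding, within a time $T_0=O(nd(k+m)N)$. The algorithm therefore completes them.

Let $\Delta_i$ be the cost after $i$ steps. For $i<N$, condition on the seeding and the first $i$ steps. This determines the current centers and the type of the next step.

- A successful Search-Swap reduces the cost by more than $\frac{\Delta_i}{100k}\ge\rho(\Delta_i-29\,OPT)$.
- Otherwise, the step reveals a fresh uniform point $q$. It reduces the cost by at least $g(q)$, since a trial performs its best pair. By Lemma 2, the expected reduction is at least $\rho(\Delta_i-29\,OPT)$.

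Taking expectations, we get
$$\mathbb E[\Delta_{i+1}]-29\,OPT\le(1-\rho)\big(\mathbb E[\Delta_i]-29\,OPT\big).$$
Fact 1 bounds $\mathbb E[\Delta_0]$, so
$$\mathbb E[\Delta_N]\le29\,OPT+e^{-\rho N}\cdot8(\ln k+2)\,OPT\le(29+\epsilon)\,OPT .$$
The cost never increases before the first mutation, and that mutation saves the current solution unless a cheaper one is stored. Thus the output costs at most $\Delta_N$. □

We now check the parameters of Huang et al.

**Corollary 1.** *Let $\beta,\lambda,\eta,R$ be constants and $0<\epsilon\le\frac12$. Choose $m$ and $L$ by (3) with a constant $a\ge502\lambda/\beta$, and set $T=T_0$. On every β-average instance, Algorithm 1 is a $(29+\epsilon)$-approximation in expectation. It tests $O(k^2)$ swap pairs per trial and runs in time $O(ndk^2\log\frac k\epsilon)$, which is $O(ndk^3\log\frac1\epsilon)$.*

*Proof.* Since $8(\ln k+2)\le16^k$ and $\epsilon\le\frac12$, we have $\ln\frac{8(\ln k+2)}{\epsilon}\le5k\ln\frac1\epsilon$. Together with $\ln\frac1\eta\ge1-\eta$, this gives
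$$N\le\frac{500k^2}{\beta}\ln\frac1\epsilon+1\le\frac{ak^2}{\lambda}\ln\frac1\epsilon\le mL,$$
so Theorem 1 applies. A trial tests at most $km=O(k^2)$ pairs. As $N=O(k\log\frac k\epsilon)$, we have $T_0=O(ndk^2\log\frac k\epsilon)$. At most $R+1$ rounds end after time $T_0$, and each takes time $O(nd(k+mL))=O(ndk^2\log\frac1\epsilon)$. □

## 4 Conclusion

In this paper, we derived the guarantee of FLS on β-average instances from a reassignment bound, an inequality for the expected gain of one point, and a linear recurrence. The approximation bound depends on the sampling parameters only through the product $mL$. In particular, Theorem 1 applies with $m=1$ and $L=N$, so trials with only $k$ swap pairs already give ratio $29+\epsilon$ on these instances.

## References

[Arthur and Vassilvitskii, 2007] David Arthur and Sergei Vassilvitskii. k-means++: The advantages of careful seeding. In *SODA*, pages 1027–1035, 2007.

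[Arya *et al.*, 2004] Vijay Arya, Naveen Garg, Rohit Khandekar, Adam Meyerson, Kamesh Munagala, and Vinayaka Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33:544–562, 2004.

[Beretta *et al.*, 2023] Lorenzo Beretta, Vincent Cohen-Addad, Silvio Lattanzi, and Nikos Parotsidis. Multi-swap k-means++. *arXiv:2309.16384*, 2023.

[Bhattacharya *et al.*, 2024] Sayan Bhattacharya, Martín Costa, Naveen Garg, Silvio Lattanzi, and Nikos Parotsidis. Fully dynamic k-clustering with fast update time and small recourse. *arXiv:2408.01325*, 2024.

[Choo *et al.*, 2020] Davin Choo, Christoph Grunau, Julian Portmann, and Václav Rozhoň. k-means++: Few more steps yield constant approximation. In *ICML*, pages 1909–1917, 2020.

[Doerr *et al.*, 2012] Benjamin Doerr, Daniel Johannsen, and Carola Winzen. Multiplicative drift analysis. *Algorithmica*, 64:673–697, 2012.

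[Fan, 2026] Chenglin Fan. Dynamic k-median with worst-case update time and recourse. *arXiv:2611.17296*, 2026.

[Fan *et al.*, 2023] Chenglin Fan, Ping Li, and Xiaoyun Li. LSDS++: Dual sampling for accelerated k-means++. In *ICML*, pages 9640–9649, 2023.

[Gupta and Tangwongsan, 2008] Anupam Gupta and Kanat Tangwongsan. Simpler analyses of local search algorithms for facility location. *arXiv:0809.2554*, 2008.

[Huang *et al.*, 2022] Junyu Huang, Qilong Feng, Ziyun Huang, Jinhui Xu, and Jianxin Wang. FLS: A new local search algorithm for k-means with smaller search space. In *IJCAI*, pages 3092–3098, 2022.

[Kanungo *et al.*, 2004] Tapas Kanungo, David M. Mount, Nathan S. Netanyahu, Christine D. Piatko, Ruth Silverman, and Angela Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28:89–112, 2004.

[Lattanzi and Sohler, 2019] Silvio Lattanzi and Christian Sohler. A better k-means++ algorithm via local search. In *ICML*, pages 3662–3671, 2019.

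[Meyerson *et al.*, 2004] Adam Meyerson, Liadan O'Callaghan, and Serge Plotkin. A k-median algorithm with running time independent of data size. *Machine Learning*, 56:61–87, 2004.

[Rozhoň, 2020] Václav Rozhoň. Simple and sharp analysis of k-means||. In *ICML*, pages 8266–8275, 2020.

[Whitaker, 1983] R. A. Whitaker. A fast algorithm for the greedy interchange for large-scale clustering and median location problems. *INFOR*, 21:95–108, 1983.
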